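# THE RETRIEVAL LANDSCAPE OF THE HOPFIELD MODEL:

Claude

*Autonomous unpublished manuscript*

# EXACT CRITICAL LOAD AND CLASSIFICATION OF THE LOCAL MINIMA

**Abstract:** The overlap distribution of the Hopfield model with $M\sim\alpha N$ binary patterns is governed by a random function $\Phi$ on $\mathbb R^M$, which is also the energy of the network with graded response. Bovier and Gayrard found local minima of $\Phi$ near the patterns under smallness conditions on $\alpha$. We classify, for $\alpha\beta\le1$, all local minima that are condensed on finitely many patterns. They are described by an explicit function of finitely many variables, and each non-degenerate minimum of that function is realized exactly once for each choice of patterns. We also locate two transitions. 1) For $\beta$ near $1$ there are exactly $2M$ retrieval minima below an exactly determined load $\alpha_c(\beta)\sim0.4461(\beta-1)^2$, and none above it. 2) At small load the retrieval minimum stays unique up to $\alpha\beta\approx1$, where it splits into exponentially many.

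# I. Introduction

Let $\xi$ be an $N\times M$ matrix of independent symmetric signs, with rows $\xi_i$ and columns $\xi^j$ (the patterns), and let $M/N\to\alpha\in(0,1)$. For $\beta>1$ put $\ell(h)=\beta^{-1}\ln\cosh\beta h$ and

$$\Phi(z)=\tfrac12|z|^2-\frac1N\sum_{i=1}^N\ell(\xi_i\cdot z),\qquad z\in\mathbb R^M.\tag{1.1}$$

This function has two roles. Up to normalization, $e^{-\beta N\Phi}$ is the density of the overlap vector of the Hopfield model after Hubbard–Stratonovich smoothing. It is also the dual form of the energy of Hopfield's graded-response network [Ho] with gain $\beta$ and with self-couplings (see Section 6.2). Its local minima are therefore the memories which that network holds.

Let $m^*$ be the positive root of $m=\tanh\beta m$, and $e^j$ the unit vectors. Bovier and Gayrard [BG1] proved that $\Phi$ has a local minimum near $m^*e^j$ when $\sqrt\alpha/(m^*)^2$ is small. They located it approximately, and showed that it is unique for $\alpha\le\alpha_0(\beta)$. This left open its exact position, the load at which it disappears, and the range in which it is unique.

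To our knowledge these questions have stayed open. The results of [N], [KP], [FST] are bounds at zero temperature. The replica symmetric solution [T2] and the recent formula for the free energy [ABC] concern the Gibbs measure and do not count local minima. Equations for the retrieval states of graded-response networks were derived non-rigorously by Kühn, Bös and van Hemmen [KBH] and by Shiino and Fukai [SF].

Our answer involves the following function. For $m\in\mathbb R^k$ and $s>0$ let $Y=m\cdot\zeta+sg$, where the $\zeta_j$ are symmetric signs, $g$ is standard normal, and all are independent. Put

$$\phi(m,s)=\tfrac12(|m|^2+s^2)-P(m,s),\qquad P(m,s)=\sup\{\mathbb E\,\ell(Y+W):\ \mathbb EW^2\le\alpha s^2\}.\tag{1.2}$$

For $0\le\Gamma<1/\beta$ let $X_\Gamma(y)$ be the solution of $X=\tanh\beta(y+\Gamma X)$. Assume $\alpha\beta\le1$, and let $\mathcal D_k$ be the open set of $(m,s)$ for which

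$$\Gamma^2\,\mathbb EX_\Gamma(Y)^2=\alpha s^2\tag{1.3}$$

has a root $\Gamma<\sqrt{\alpha/\beta}$. The root is unique. Write $X=X_\Gamma(Y)$, $D=X_\Gamma'(Y)$, $q=\mathbb EX^2$ and $U=\mathbb ED$. The bound on $\Gamma$ then reads $\beta s^2<q$. We will see that $\phi$ is smooth on $\mathcal D_k$, and that its critical points solve

$$m=\mathbb E\,\zeta X,\qquad \Gamma=\frac{\alpha}{1-U},\qquad s^2=\frac{\alpha q}{(1-U)^2}.\tag{1.4}$$

These are the equations of [KBH] and [SF], with the self-coupling retained.

Put $q_N(z)=\frac1N\sum_i\tanh^2(\beta\,\xi_i\cdot z)$. Every critical point of $\Phi$ satisfies $q_N(z)\le\beta|z|^2$. We call a sequence $z_N$ *condensed* if deleting a bounded number of coordinates reverses this inequality, that is, if for some sets $I_N$ of bounded size

$$\liminf\big(q_N(z_N)-\beta|z_{N,I_N^c}|^2\big)>0.$$

At a local minimum $q_N\ge z_j^2$ for every $j$, and $q_N\ge1-1/\beta$ because the Hessian has non-negative trace. So local minima in a cone $\beta|z-z_je^j|^2\le(1-\epsilon)z_j^2$ are condensed.

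A sequence has *type* $(m,s)$ on the ordered $k$-sets $I_N$ if $z_{N,I_N}\to m$, $|z_{N,I_N^c}|\to s$ and $\|z_{N,I_N^c}\|_\infty\to0$. Sequences may be indexed by any infinite set of $N$, and may depend on $\xi$.

**Theorem 1:** *Let $\beta>1$ and $\alpha\beta\le1$. The following holds almost surely.*

*(i) Every condensed sequence of local minima of $\Phi$ has a subsequence of some type $(m,s)\in\mathcal D_k$, $k\ge1$, with $\nabla\phi(m,s)=0$ and $\nabla^2\phi(m,s)\succeq0$. Along it $\Phi(z_N)\to\phi(m,s)$, and the empirical law of the fields $\xi_i\cdot z_N$ converges to the law of $Y+\Gamma X$.*

*(ii) Let $(m,s)\in\mathcal D_k$ be a critical point of $\phi$ with $\nabla^2\phi\succ0$. For every choice of the sets $I_N$ there is a condensed sequence of local minima of type $(m,s)$ on $I_N$. Any two such sequences agree for large $N$, and their Hessians are bounded below by a positive constant.*

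The theorem covers mixed states as well as retrieval states. Near the critical temperature the finite-dimensional problem can be solved completely.

**Theorem 2:** *For each $c\in(0,\frac12]$ there are $\alpha_0>0$ and $\beta_0>1$ such that the following holds for $\alpha\le\alpha_0$ and $1<\beta\le\beta_0$. Let $\alpha_c(\beta)$ be the largest load in $(0,\alpha_0]$ at which $\phi$ has a critical point in $\mathcal D_1$ with $s\le m$. Almost surely for large $N$, the number of local minima of $\Phi$ with $\|z\|_\infty\ge c|z|$ equals*

$$2M\quad\text{if }\alpha<\alpha_c(\beta),\qquad\qquad 0\quad\text{if }\alpha>\alpha_c(\beta).$$

*In the first case there is one for each pattern and each sign. Moreover*

$$\alpha_c(\beta)=A_*(\beta-1)^2+O((\beta-1)^3),\qquad A_*=\max_{0\le w\le1}\frac{4w(1-w)^2}{(1+2w^2)^2}=0.4461\ldots\tag{1.5}$$

Thus the optimal constant $\gamma_c$ in the condition $\sqrt\alpha\le\gamma_c(m^*)^2$ of [BG1] tends to $\sqrt{A_*}/3=0.2226\ldots$ as $\beta\downarrow1$. Equivalently, the minima appear at $\beta-1\approx1.497\sqrt\alpha$. This differs from the value $1.95\sqrt\alpha$ predicted in [AGS] for the retrieval states of the spin system.

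The last theorem shows that the hypothesis $\alpha\beta\le1$ marks a real transition.

**Theorem 3:** *For $\beta_0>1$ and $\epsilon\in(0,1)$ there are $\alpha_0,c>0$ such that for $\alpha\le\alpha_0$ and $\beta\ge\beta_0$, almost surely for large $N$, the ball $|z-m^*e^1|\le c$ contains*

*(i) exactly one critical point of $\Phi$, which is a local minimum, if $\alpha\beta\le1-\epsilon$;*

*(ii) at least $\exp\big(c\sqrt\alpha\,e^{-1/(2\alpha)}N\big)$ local minima of $\Phi$, if $\alpha\beta\ge1+\epsilon$.*

So at a fixed small load, as $\beta$ increases, the number of minima attached to a pattern passes from zero to one and then to exponentially many. In particular the convexity theorem of [BG1] cannot be made uniform in $\beta$, as the remark following it there suggests it might. Part (ii) is a finite-gain counterpart of the many stable states found at zero temperature in [KP].

**Remark:** We solve the finite-dimensional problem only near $\beta=1$. For other $\beta$, Theorem 1 reduces the question to that problem within $\mathcal D_k$. We claim nothing about minima that are not condensed, or about the case $\alpha=\alpha_c(\beta)$.

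The closest earlier work in method is the Kac–Rice analysis of empirical risks with Gaussian data [MBB], [AMS], [MS]. Montanari and Saeed [MS] identify the empirical law of the local minima in a region which in our notation is $4\beta^2s^2\le q$, but do not prove uniqueness. Our Proposition 3.1 and Corollary 3.2 are counterparts of their bounds for binary data.

Binary patterns raise two further difficulties. The gradient has no density, so the Kac–Rice formula is not available; the universality result [CLS] for spherical models also needs a Gaussian component. Moreover, the minima are localized on a few coordinates, where signs do not behave like Gaussians. We therefore estimate volumes of approximate solutions, and obtain the exact count by a deformation.

Several ideas come from elsewhere. Approximate critical points are used in [HS], and entropy inequalities force Gaussian laws in [BS]. Annealed integrals control extreme eigenvalues of sign matrices in [GH]. The $L^2$ ball in (1.2) appears in [MZ], and the separation of finitely many patterns is used in [ABC].

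Section 2 contains two estimates on the matrix $\xi$. Section 3, the main step, determines the local fields and the Hessian at a solution. Sections 4, 5 and 6 prove Theorems 1, 2 and 3.

## 2. Two estimates on the pattern matrix

We use the following standard almost sure facts. First, $\|\xi\|^2/N\to(1+\sqrt\alpha)^2$, so that eventually $\|\xi\|\le3\sqrt N$. Second, $|\xi^T\mathbf 1|/N\to\sqrt\alpha$. Third, for each $K$ the empirical law of any $K$ distinct columns tends to the uniform law on $\{\pm1\}^K$, uniformly in their choice.

Let $d\ge0$ be a bounded random variable with essential supremum $d_+$. For $0<\rho<1/d_+$ put

$$\Lambda(\rho)=\frac\alpha\rho+\mathbb E\frac d{1-\rho d},\qquad f_\lambda(\rho)=\lambda\rho-\alpha-\alpha\ln\frac\rho\alpha+\mathbb E\ln(1-\rho d).\tag{2.1}$$

Then $\Lambda$ is strictly convex and $f_\lambda'=\lambda-\Lambda$.

We recall the Marchenko–Pastur theorem in the form of [SB], [SC]. Suppose that bounded deterministic weights $d_i$ have an empirical law converging to that of $d$. Then the spectral law of $\frac1N\sum_id_i\xi_i\xi_i^T$ converges to a law $\mathfrak m$ whose support has right endpoint $\lambda_+=\inf\Lambda$. For $\lambda>\lambda_+$, the number $\alpha\int(\lambda-t)^{-1}d\mathfrak m(t)$ is the smallest root $\rho_\lambda$ of $\Lambda(\rho)=\lambda$.

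Integrating in $\lambda$ from infinity gives

$$L(\lambda):=\alpha\int\ln(\lambda-t)\,d\mathfrak m(t)=f_\lambda(\rho_\lambda).$$

We define $L(\lambda_+)$ by the monotone limit. For $0<\Gamma<1/d_+$,

$$\inf_{\Gamma\le\rho<1/d_+}\Lambda(\rho)\le\lambda\quad\Longrightarrow\quad L(\lambda)\le f_\lambda(\Gamma).\tag{2.2}$$

Indeed, for $\lambda'>\lambda$ there is $\rho_1\ge\Gamma$ with $\Lambda(\rho_1)<\lambda'$, and $\rho_{\lambda'}$ minimizes $f_{\lambda'}$ on $(0,\rho_1]$. Now let $\lambda'\downarrow\lambda$.

**Lemma 2.1:** *Almost surely, the convergence to $\mathfrak m$ holds simultaneously for all bounded sequences of weights $d_i\ge0$ with convergent empirical law, including those that depend on $\xi$.*

**Proof:** We follow [GZ]. Fix weights in $[0,b]$ and a convex, non-decreasing, 1-Lipschitz function $F$. Let $s_j$ be the singular values of $N^{-1/2}\operatorname{diag}(d_i)^{1/2}\xi$. Then $\frac1N\sum_jF(s_j)$ is a convex function of $\xi$ with Lipschitz constant $\sqrt b/N$. By Talagrand's inequality [T1], it deviates from its median by more than $\delta$ with probability at most $4e^{-c\delta^2N^2/b}$.

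A $\delta$-net for $(\sqrt{d_i})_i$ in the supremum norm has $e^{O(N)}$ points, and passing to a net point moves each $s_j$ by at most $3\delta$. The lemma follows from Borel–Cantelli, applied to countably many $b$, $\delta$ and $F$. ◇

The next lemma replaces the density of the gradient. Let $\xi'$ denote $\xi$ without its first $K$ columns.

**Lemma 2.2:** *Fix $K$ and $R,q,r,\theta>0$, and let $N$ be large. For all $v,u\in\mathbb R^{M-K}$ of norm at most $R$, there are vectors $\bar v,\bar u$ within distance $\theta$ of them and a $\sigma$-field $\mathcal G$ with the following properties. The first $K$ columns, $\xi'\bar v$ and $\xi'\bar u$ are $\mathcal G$-measurable. For every $\mathcal G$-measurable $x\in[-R,R]^N$ and every $y\in\mathbb R^{M-K}$,*

$$\mathbb P\Big[\,|x|^2\ge qN,\ \|\xi\|\le3\sqrt N,\ \big|y-\tfrac1N\xi'^Tx\big|\le r\ \Big|\ \mathcal G\Big]\le\Big(\frac{er^2}{\alpha q}\Big)^{M/2}e^{\theta N}.$$

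**Proof:** Let $B$ be a large integer. Consider the coordinates at which $|v_j|,|u_j|\le B/\sqrt N$. Round them to the grid $\theta N^{-1/2}\mathbb Z$, and leave the other coordinates unchanged. This defines $\bar v$ and $\bar u$.

The rounded pairs $(\bar v_j,\bar u_j)$ take boundedly many values. Cut each level set into blocks $J$ of $B$ columns. At most $2R^2N/B^2+O(1)$ columns lie in no block. Let $\mathcal G$ be generated by these columns and by the sums $S_{iJ}=\sum_{j\in J}\xi_i^j$.

Given $\mathcal G$, the vectors $\xi_i^J$ are independent, and each is uniform among sign vectors with the given sum. Let $\Pi$ be the projection of $\mathbb R^B$ onto the vectors of sum zero. Then $\Pi\xi_i^J$ is centered, with covariance $\frac B{B-1}(1-S_{iJ}^2/B^2)\Pi$.

We may assume that $|x|^2\ge qN$ and that $\sum_iS_{iJ}^2\le9NB$ for all $J$, since the event is empty otherwise. The vectors $Z_J=N^{-1/2}\sum_ix_i\Pi\xi_i^J$ are then conditionally independent, with covariances $q_J\Pi$, where $q_J\ge q'=q-9R^2/B$. Lindeberg's theorem in dimension $B$ gives, uniformly in all the data,

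$$\mathbb E\Big[e^{-\alpha|\sqrt N\,\Pi y_J-Z_J|^2/2r^2}\,\Big|\,\mathcal G\Big]\le\Big(\frac{r^2}{\alpha q'}\Big)^{(B-1)/2}+o(1).$$

On our event $\sum_J|\sqrt N\,\Pi y_J-Z_J|^2\le Nr^2$. The probability is thus at most $e^{\alpha N/2}$ times the product of these bounds. The number of blocks times $B-1$ is $M(1-O(1/B))$, so it suffices to take $B$ large. ◇

## 3. The local fields and the Hessian

An *activation* is a function $\sigma(h)=t+X_\gamma(h-t')$ with $t,t'\in\mathbb R$ and $0\le\gamma<1/\beta$. It is bounded and increasing, and its derivatives are bounded. Convergence of activations means convergence of the three parameters. The case of interest is $\sigma=\tanh(\beta\,\cdot)$, and the others serve for the deformation in Section 4.

Fix $k\ge0$. A *solution* consists of a labelling of the patterns, an activation $\sigma_N$, a number $\lambda_N$ and a vector $z_N$ with

$$\lambda_Nz_{N,j}=\frac1N\sum_i\xi_i^j\,\sigma_N(\xi_i\cdot z_N)\qquad\text{for all }j>k.\tag{3.1}$$

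Let $\nu_N$ be the empirical law of $((\xi_i^j)_{j\ge1},\xi_i\cdot z_N)$. A sequence of solutions has *profile* $(\sigma,\lambda,m,s,\nu)$ if

- $\sigma_N\to\sigma$ and $\lambda_N\to\lambda$;
- $z_N\to m\in\ell^2$ in the supremum norm, and $|z_N|^2\to|m|^2+s^2$;
- $\nu_N\to\nu$ weakly on $\{\pm1\}^{\mathbb N}\times\mathbb R$.

If $\sigma_N$ and $\lambda_N$ converge and $z_N$ is bounded, some subsequence has a profile after the labels $j>k$ are ordered by decreasing $|z_{N,j}|$.

We write $(\zeta,h)$ for a variable with law $\nu$, and put

$$x=\sigma(h),\qquad d=\sigma'(h),\qquad q=\mathbb E_\nu x^2.$$

The objects $\Lambda,f,L,\lambda_+$ refer to this $d$. Under $\nu$ the $\zeta_j$ are independent symmetric signs.

Multiply (3.1) by $z_{N,j}$, sum over $j>K$, and let first $N$ and then $K$ tend to infinity. Since $\sigma$ is bounded and $h$ is bounded in $L^2(\nu_N)$, we obtain

$$\mathbb E_\nu\,x(h-m\cdot\zeta)=\lambda s^2,\qquad \mathbb E_\nu\,\zeta_jx=\lambda m_j\quad(j>k).\tag{3.2}$$

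Let $\pi$ be the law of $(\zeta,Y)$, with $Y=m\cdot\zeta+sg$, and let $\mathcal H$ denote relative entropy.

### 3.1. An entropy inequality

**Proposition 3.1:** *Almost surely, every profile of a sequence of solutions with $q>0$ and $\lambda\ge\lambda_+$ satisfies $s>0$ and*

$$\mathcal H(\nu|\pi)\le\frac\alpha2\ln\frac{es^2}{\alpha q}+L(\lambda).\tag{3.3}$$

**Proof:** We read the right side as $-\infty$ if $s=0$. The data $(\sigma_N,\lambda_N,z_N,|z_N|,\nu_N)$ range in a separable metric space. It suffices to show that each profile violating (3.3) has a neighbourhood which almost surely contains the data of a solution for only finitely many $N$. Indeed, countably many such neighbourhoods cover all these profiles.

Fix such a profile. By the variational formula for $\mathcal H$, there is a bounded Lipschitz function $\psi$ of $h$ and finitely many $\zeta_j$ for which $\mathbb E_\nu\psi-\ln\mathbb E_\pi e^\psi$ exceeds the right side of (3.3).

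We use two small parameters $\epsilon$ and $\eta$. The symbol $o(1)$ refers to the following order of limits: $N\to\infty$, the neighbourhood shrinks, $\epsilon\to0$, $\eta\to0$. We write $o(N)$ for $N\,o(1)$.

Choose $K\ge k$ so that $\psi$ involves only $j\le K$ and $\sum_{j>K}m_j^2\le\epsilon^2$. For $v\in\mathbb R^{M-K}$ put

$$z(v)=(m_1,\dots,m_K,v),\qquad F(v)=\lambda v-\tfrac1N\xi'^T\sigma(\xi z(v)).$$

Let $V$ be the deterministic set where $\big||v|-s\big|\le\sqrt\epsilon$ and $\|v\|_\infty\le\sqrt\epsilon$. Let $\mathcal A$ consist of those $v\in V$ for which $|F(v)|\le(1+\eta)\sqrt\alpha\,\epsilon$, and the empirical means of $\psi$ and $\sigma^2$ at $z(v)$ are within $\sqrt\epsilon$ of $\mathbb E_\nu\psi$ and $q$.

*A solution forces $\mathcal A$ to be large.* Let $v^0$ be the last $M-K$ coordinates of a solution in the neighbourhood. We may assume $|F(v^0)|\le\epsilon^2$. Let $H$ be the Jacobian of $F$ at $v^0$, which is symmetric. By Lemma 2.1 and interlacing,

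$$\det(|H|+\eta)\le e^{NL(\lambda+\eta)+o(N)}.$$

Let $w$ be an auxiliary centered Gaussian vector with covariance $\epsilon^2N^{-1}(|H|+\eta)^{-2}$. Each $\xi_i'\cdot w$ has variance at most $\epsilon^2/\eta^2$. Hence, with probability at least $\frac12$,

$$|w|\le\frac{2\epsilon}\eta,\qquad|Hw|\le\Big(1+\frac\eta2\Big)\sqrt\alpha\,\epsilon,\qquad\frac1N\sum_i(\xi_i'\cdot w)^4\le\frac{C\epsilon^4}{\eta^4},$$

and the Gaussian density at $w$ is at most $(2\pi e\epsilon^2/N)^{-M/2}\det(|H|+\eta)\,e^{o(N)}$.

By Taylor's formula, the fourth moment bound gives $|F(v^0+w)-F(v^0)-Hw|\le C\epsilon^2/\eta^2$. So $v^0+w\in\mathcal A$ for these $w$, and

$$\operatorname{Vol}\mathcal A\ge(2\pi e\epsilon^2/N)^{M/2}\,e^{-NL(\lambda+\eta)-o(N)}.\tag{3.4}$$

*The expected volume.* Fix $v\in V$ and apply Lemma 2.2 with $u=0$ and $\theta=\epsilon^2$. Put $\bar z=z(\bar v)$ and $\bar x=\sigma(\xi\bar z)$. If $v\in\mathcal A$ and $\|\xi\|\le3\sqrt N$, then

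$$\big|\lambda v-\tfrac1N\xi'^T\bar x\big|\le(1+2\eta)\sqrt\alpha\,\epsilon,\qquad|\bar x|^2\ge N(q-o(1)),\qquad\sum_i\psi(\xi_i,\xi_i\cdot\bar z)\ge N(\mathbb E_\nu\psi-o(1)).$$

The last event is $\mathcal G$-measurable, and the rows of $\xi$ are independent. Also $\mathbb Ee^{\psi(\xi_1,\xi_1\cdot\bar z)}=\mathbb E_\pi e^\psi+o(1)$ by Lindeberg's theorem, uniformly in $v\in V$. Lemma 2.2 and the exponential Markov inequality give

$$\mathbb P\big[v\in\mathcal A,\ \|\xi\|\le3\sqrt N\big]\le(e\epsilon^2/q)^{M/2}\exp\big(N(\ln\mathbb E_\pi e^\psi-\mathbb E_\nu\psi+o(1))\big).$$

Finally $\operatorname{Vol}V\le(2\pi e(s+\eta)^2/M)^{M/2}e^{o(N)}$. So the expectation of $\operatorname{Vol}\mathcal A$ on $\{\|\xi\|\le3\sqrt N\}$, divided by the right side of (3.4), has exponential rate at most

$$\frac\alpha2\ln\frac{e(s+\eta)^2}{\alpha q}+L(\lambda+\eta)+\ln\mathbb E_\pi e^\psi-\mathbb E_\nu\psi+o(1)<0.$$

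The volume of $\mathcal A$ depends only on the first $K$ labels, for which there are at most $M^K$ choices. By Markov's inequality and Borel–Cantelli, (3.4) fails for all labellings when $N$ is large. ◇

### 3.2. The law of the local fields

**Corollary 3.2:** *Consider a profile with $q>0$, and put $\Gamma=s\sqrt{\alpha/q}$. Suppose that*

$$\Gamma\|\sigma'\|_\infty<1\qquad\text{and}\qquad\inf_{\Gamma\le\rho<1/d_+}\Lambda(\rho)\le\lambda.\tag{3.5}$$

*Let $X(y)$ solve $X=\sigma(y+\Gamma X)$. Then $s>0$, $\nu$ is the law of $(\zeta,Y+\Gamma X(Y))$, and*

$$\Gamma^2\,\mathbb EX(Y)^2=\alpha s^2,\qquad\lambda=\frac\alpha\Gamma+\mathbb EX'(Y)=\Lambda(\Gamma).\tag{3.6}$$

*If $j>k$ and $m_j\ne0$, then*

$$\alpha/\Gamma\le\min\big(\|X'\|_\infty,\ 2|m_j|\,\|X''\|_\infty\big).\tag{3.7}$$

**Proof:** Proposition 3.1 applies, so $s>0$. Let $\nu^*$ be the law of $(\zeta,Y+\Gamma X(Y))$. The inverse of $y\mapsto y+\Gamma X(y)$ is $h\mapsto h-\Gamma\sigma(h)$. Therefore

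$$\frac{d\nu^*}{d\pi}=(1-\Gamma d)\exp\Big(\frac{\Gamma x(h-m\cdot\zeta)}{s^2}-\frac{\Gamma^2x^2}{2s^2}\Big).$$

By (3.2) and the choice of $\Gamma$,

$$\mathbb E_\nu\ln\frac{d\nu^*}{d\pi}=\mathbb E_\nu\ln(1-\Gamma d)+\lambda\Gamma-\frac\alpha2=\frac\alpha2\ln\frac{es^2}{\alpha q}+f_\lambda(\Gamma).\tag{3.8}$$

Subtracting this from (3.3) and using (2.2), we get

$$\mathcal H(\nu|\nu^*)\le L(\lambda)-f_\lambda(\Gamma)\le0.$$

Thus $\nu=\nu^*$. Now (3.6) follows from (3.2), Gaussian integration by parts, and $X'=d/(1-\Gamma d)$.

Finally, $\mathbb E\,\zeta_jX(Y)=m_j\,\mathbb EX'(Y-m_j\zeta_j+m_j\vartheta)$, with $\vartheta$ independent and uniform on $[-1,1]$. If $m_j\neq0$, the last expectation equals $\lambda$ by (3.2). Comparing with (3.6) gives (3.7). ◇

The function $w=\Gamma X(y)$ solves $w=\Gamma\sigma(y+w)$, so $|w|$ increases with $\Gamma$. Hence the first equation in (3.6) determines $\Gamma$ from $\sigma$, $m$ and $s$.

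### 3.3. The Hessian

Consider a sequence of solutions whose profile is as in the conclusion of Corollary 3.2. Assume in addition that $m_j=0$ for $j>k$ and that $\Lambda'(\Gamma)<0$. Then $\lambda>\lambda_+$, $\rho_\lambda=\Gamma$ and $L(\lambda)=f_\lambda(\Gamma)$. By (3.8), equality holds in (3.3).

Write $z_N=(m_N,v_N)\in\mathbb R^k\times\mathbb R^{M-k}$. Let $\|\sigma'\|_\infty\le b<1/\Gamma$. Let $d_i\in[0,b]$ be any weights with $\frac1N\sum_i|d_i-\sigma'(\xi_i\cdot z_N)|\to0$. For $a=(a',a_0)\in\mathbb R^k\times\mathbb R$ and $u\perp v_N$ put

$$\mathcal Q_N(a,u)=\frac1N\sum_id_i\Big(\xi_i\cdot\big(a',\,a_0\tfrac{v_N}{|v_N|}+u\big)\Big)^2-\lambda_N|u|^2.$$

With $\chi=a'\cdot\zeta+a_0(h-m\cdot\zeta)/s$, define

$$Q_\rho(a,\kappa)=\mathbb E_\nu\Big[\frac d{1-\rho d}(\chi+\rho\kappa x)^2+\rho\kappa^2x^2\Big],\qquad Q(a)=\min_{\kappa\in\mathbb R}Q_\Gamma(a,\kappa).\tag{3.9}$$

**Proposition 3.3:** *Almost surely, for all such sequences and weights:*

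*(i) there is $c>0$ such that, for large $N$, $\mathcal Q_N(0,u)\le-c|u|^2$ for all $u\perp v_N$;*

*(ii) $\limsup_N\max_{u\perp v_N}\mathcal Q_N(a,u)\le Q(a)$ for every $a$.*

**Proof:** Write $f=f_\lambda$. We will show that if $|u_N|\to t$, $\rho=\Gamma+t^2$ and $b(\rho+|a|^2)<1$, then for every $\kappa$

$$\limsup\mathcal Q_N(a,u_N)\le f(\Gamma)-f(\rho)+Q_\rho(a,\kappa).\tag{3.10}$$

This suffices. We have $f'(\Gamma)=0<f''(\Gamma)$, so (i) follows on taking $a=0$, $\kappa=0$ and a small $t>0$. By (i) the maximizers in (ii) are bounded. Apply (3.10) to $(\tau a,\tau u_N,\tau\kappa)$, divide by $\tau^2$ and let $\tau\to0$ to get (ii).

To prove (3.10), suppose that $\mathcal Q_N(a,u_N)$ tends to a number $B_0$ larger than the right side. We repeat the proof of Proposition 3.1 with $K=k$ and with an additional integration over $u$. The separable space of data now also records $a$, $b$, $|u_N|$, the value of $\mathcal Q_N$ and the mean error of the weights. The test function $\psi$ is chosen below, before $\eta$ and $\epsilon$.

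Put $B_1=B_0+\lambda\rho-\alpha$. Let $\mathcal B$ be the set of pairs $(v,u)$ with $v\in\mathcal A$, $\big||u|^2-\rho\big|\le\sqrt\epsilon$ and $|u\cdot v|\le\sqrt\epsilon$, for which some weights $d_i\in[0,b]$ satisfy

$$\frac1N\sum_i|d_i-\sigma'(\xi_i\cdot z(v))|\le\sqrt\epsilon,\qquad\frac1N\sum_id_i\big(\xi_i\cdot(a',\,a_0v/s+u)\big)^2\ge B_1-\sqrt\epsilon.$$

*Lower bound.* Take a solution, weights and a vector $u_N$ whose data lie in the neighbourhood. Let $H=\lambda-\frac1N\xi'^T\operatorname{diag}(d_i)\xi'$. Obtain $\tilde H\succeq H$ by raising all eigenvalues below $(\lambda-\lambda_+)/2$ to that value. By Lemma 2.1, $\frac1N\operatorname{tr}\tilde H^{-1}$ and $\frac1N\ln\det\tilde H$ tend to $\Gamma$ and $L(\lambda)$ as $N\to\infty$ and the neighbourhood shrinks.

Let $u'$ be centered Gaussian with covariance $(N\tilde H)^{-1}$. With high probability $|u'|^2$ is close to $\Gamma$, $u'\cdot\tilde Hu'$ is close to $\alpha$, and the scalar product of $u'$ with a given bounded vector is negligible. Also

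$$\frac1N\sum_id_i(\xi_i'\cdot u')^2\ge\lambda|u'|^2-u'\cdot\tilde Hu'.$$

So $(v^0+w,\,u_N+u')\in\mathcal B$ for these $u'$ and for all the vectors $w$ used in (3.4). Hence

$$\operatorname{Vol}\mathcal B\ge(2\pi e\epsilon^2/N)^{M/2}(2\pi e/N)^{M/2}\,e^{-\frac32NL(\lambda)-o(N)}.\tag{3.11}$$

*Upper bound.* Fix $(v,u)$ satisfying the deterministic constraints, and apply Lemma 2.2 with $\theta=\epsilon^2$. Put $y_i=\xi_i'\cdot\bar u$ and $\chi_i=\xi_i\cdot(a',a_0\bar v/s)$. Suppose that $(v,u)\in\mathcal B$ and $\|\xi\|\le3\sqrt N$.

Outside a set $S$ of at most $2\epsilon^{1/4}N$ rows we have $d_i\le\bar d_i:=\min\big(b,\ \sigma'(\xi_i\cdot\bar z)+\epsilon^{1/4}\big)$. On $S$ put $\bar d_i=b$. Since $F(v)$ is small, $\frac1N\sum_i\bar x_iy_i=\lambda\,u\cdot v+o(1)=o(1)$. Therefore

$$\sum_i\Big[\psi(\xi_i,\xi_i\cdot\bar z)+\tfrac12\bar d_i(\chi_i+y_i)^2+\kappa\bar x_iy_i\Big]\ge N\big(\mathbb E_\nu\psi+\tfrac12B_1-o(1)\big).\tag{3.12}$$

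There are $e^{o(N)}$ choices of $S$. For each of them the terms in (3.12) are independent and $\mathcal G$-measurable. Their exponentials are uniformly integrable, because $b(\rho+|a|^2)<1$ and $\mathbb Ee^{(\xi_1\cdot w)^2/2}\le(1-|w|^2)^{-1/2}$ for $|w|<1$. In particular the rows in $S$ contribute a factor $e^{o(N)}$.

For the other rows, note that $\|\bar v\|_\infty$ and $\bar u\cdot\bar v$ are $o(1)$. The coordinates with $|\bar u_j|>\|\bar v\|_\infty^{1/2}$ carry a vanishing part of $\bar v$, and the two-dimensional central limit theorem applies to the remaining ones. So every limit law of $(\xi_i^{\le k},\xi_i\cdot\bar z,y_i)$ is the product of $\pi$ and the law of a variable $y$ with $\mathbb Ee^{\theta y}\le e^{\rho\theta^2/2}$ for all real $\theta$.

After linearizing the square by a Gaussian integral, we may bound the expectation in $y$ by its value for $y\sim\mathcal N(0,\rho)$. Each such row thus contributes at most $\mathbb E_\pi e^{\psi+G}+o(1)$, where

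$$2G=-\ln(1-\rho d)+\frac d{1-\rho d}(\chi+\rho\kappa x)^2+\rho\kappa^2x^2.$$

The measure $e^G\pi$ is finite. By the variational formula we can choose $\psi$ so that $\ln\mathbb E_\pi e^{\psi+G}-\mathbb E_\nu\psi$ is as close as we wish to $\mathbb E_\nu G-\mathcal H(\nu|\pi)$.

The admissible $u$ occupy a volume at most $(2\pi e\rho/M)^{M/2}e^{o(N)}$. So the expectation of $\operatorname{Vol}\mathcal B$ on $\{\|\xi\|\le3\sqrt N\}$, divided by the right side of (3.11), has exponential rate at most

$$\Big[\frac\alpha2\ln\frac{es^2}{\alpha q}+L(\lambda)-\mathcal H(\nu|\pi)\Big]+\frac\alpha2\ln\frac\rho\alpha+\frac{L(\lambda)}2+\mathbb E_\nu G-\frac{B_1}2,$$

up to an arbitrarily small error. The bracket vanishes. The rest equals $\frac12\big(f(\Gamma)-f(\rho)+Q_\rho(a,\kappa)-B_0\big)$, which is negative. We conclude by Borel–Cantelli as before. ◇

## 4. Reduction to finitely many variables: Proof of Theorem 1

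### 4.1. The limiting function

For $0<\Gamma<1/\beta$ put $\ell_\Gamma(y)=\max_w\{\ell(y+w)-w^2/2\Gamma\}$. The maximum is attained at $w=\Gamma X_\Gamma(y)$, and

$$\partial_y\ell_\Gamma=X_\Gamma,\qquad\partial_\Gamma\ell_\Gamma=\tfrac12X_\Gamma^2,\qquad\partial_\Gamma X_\Gamma=X_\Gamma X_\Gamma'.$$

Clearly $P(m,s)\le\alpha s^2/2\Gamma+\mathbb E\ell_\Gamma(Y)$. The right side is strictly convex in $\Gamma$. It is minimal at the root of (1.3), where $W=\Gamma X$ gives equality. Hence $P$ is smooth on $\mathcal D_k$, with

$$\nabla_mP=\mathbb E\,\zeta X,\qquad\partial_sP=s\,(\alpha/\Gamma+U),\tag{4.1}$$

$$\nabla^2P(a,a)=\min_{\dot\Gamma\in\mathbb R}\Big\{\mathbb E\big[D(a'\cdot\zeta+a_0g+\dot\Gamma X)^2\big]+\frac\alpha\Gamma\Big(a_0-\frac{s\dot\Gamma}\Gamma\Big)^2\Big\}=Q(a).\tag{4.2}$$

The last equality follows from the substitution $\dot\Gamma=\Gamma(\kappa+a_0/s)$. Equations (1.4) follow from (4.1).

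The region $\beta s^2<q$ comes from the next observation.

**Lemma 4.1:** *Let $0\le d\le\beta$ and $0<\rho<1/\beta$. If $\Lambda(\rho)=1$ and $\Lambda'(\rho)\ge0$, then $\beta\rho^2\ge\alpha$.*

**Proof:** The hypotheses give

$$\frac\alpha{\rho^2}\le\mathbb E\Big(\frac d{1-\rho d}\Big)^2\le\frac\beta{1-\beta\rho}\,\mathbb E\frac d{1-\rho d}=\frac{\beta(1-\alpha/\rho)}{1-\beta\rho}.$$

Multiply by $\rho^2(1-\beta\rho)$. ◇

In particular, at every critical point of $\phi$ in $\mathcal D_k$,

$$\Gamma^2\,\mathbb ED^2<\alpha.\tag{4.3}$$

### 4.2. The problem on a sphere

Let $\mathcal K\subset\mathcal D_k$ be a closed ball on which (4.3) holds. Choose an ordered $k$-set $I$ of patterns and label it first. For $(m,s)\in\mathcal K$ consider the pairs $(v,\lambda)$ such that $|v|=s$ and $z=(m,v)$ solves (3.1) with $\sigma=\tanh(\beta\,\cdot)$.

Define $\Delta$ as the sum of three terms: $\|v\|_\infty$, the number $|\lambda-\alpha/\Gamma-U|$, and the bounded-Lipschitz distance between the empirical law of $(\xi_i^I,\xi_i\cdot z)$ and the law of $(\zeta,Y+\Gamma X)$.

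**Proposition 4.2:** *There is $\delta>0$ such that, almost surely for large $N$, for every $I$ and every $(m,s)\in\mathcal K$ there is exactly one such pair with $\Delta<\delta$. It depends smoothly on $(m,s)$. Uniformly in $I$ and $(m,s)$, we have $\Delta\to0$, and $\phi_N(m,s):=\Phi(m,v(m,s))$ converges to $\phi$ together with its first two derivatives.*

**Proof:** We deform the activation until the equation becomes a contraction. For $p=(m,s,t)$ with $t\in[0,T]$ put

$$\Gamma_p=\frac{\sqrt\alpha\,s}{\sqrt{q+t^2}},\qquad\sigma_p(h)=t+X_{\Gamma-\Gamma_p}(h-\Gamma_pt),\qquad\lambda_p=\frac\alpha{\Gamma_p}+U.$$

At $t=0$ this is the original problem. The solution of $x=\sigma_p(y+\Gamma_px)$ is $X_\Gamma(y)+t$. Since $\mathbb EX=0$, both equations (3.6) hold with $\sigma_p,\Gamma_p,\lambda_p$.

Let $\nu_p$ be the law of $(\zeta,Y+\Gamma_p(X+t))$, and let $\Lambda_p$ be the corresponding function (2.1). Then

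$$\Gamma_p\|\sigma_p'\|_\infty<1,\qquad\Lambda_p(\Gamma_p)=\lambda_p,\qquad\Lambda_p'(\Gamma_p)=\mathbb ED^2-\alpha/\Gamma_p^2<0.$$

Also $\|\sigma_p'\|_\infty\le b^*:=\max_{\mathcal K}\beta/(1-\beta\Gamma)$. Define $\Delta_p$ like $\Delta$, using $\sigma_p,\lambda_p,\nu_p$.

*Step 1: the endpoint.* At $t=T$ put $F_0(v)=\frac1N\xi'^T\sigma_p(\xi(m,v))$. This map is $9b^*$-Lipschitz, and $|F_0|\ge\sqrt\alpha\,T-4$ for large $N$. For large $T$, the map $v\mapsto sF_0(v)/|F_0(v)|$ is therefore a contraction of the sphere. So there is exactly one solution with $\lambda>0$, and it has $\lambda\ge(\sqrt\alpha\,T-4)/s$.

Take any profile of these solutions. The parameter called $\Gamma$ in Corollary 3.2 is $O(1/T)$, and $\Lambda(1/2b^*)\le4b^*<\lambda$. So (3.5) holds. Since $\|X'\|_\infty\le2b^*$, (3.7) shows that $m_j=0$ for $j>k$ when $T$ is large. By the uniqueness of $\Gamma$, the profile is $\nu_p$, with multiplier $\lambda_p$. Thus $\Delta_p\to0$ uniformly at $t=T$. We now fix $T$.

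*Step 2: a gap.* By compactness there is $\eta>0$ such that $\rho_p=\Gamma_p+\eta$ satisfies $\rho_p\|\sigma_p'\|_\infty<1$ and $\Lambda_p(\rho_p)<\lambda_p$ for all $p$. Choose $0<\delta<\min\lambda_p$ so small that every profile of solutions with $\Delta_p\le\delta$ has

$$\Lambda(\rho_p)<\lambda\qquad\text{and}\qquad s\sqrt{\alpha/\mathbb E_\nu x^2}<\rho_p.$$

The diffuse radius of such a profile is at most $s=|v|$. Hence (3.5) holds, with a parameter $\Gamma$ smaller than $\rho_p$.

By (3.7), the non-zero $m_j$ with $j>k$ are bounded away from zero by a constant independent of $\delta$. They are also at most $\delta$ in modulus. So there are none if $\delta$ is small, and the profile is again $\nu_p$. Arguing along subsequences, we conclude that $\Delta_p\to0$ uniformly over all $I$, all $p$ and all solutions with $\Delta_p\le\delta$.

*Step 3: counting.* Take the weights $d_i=\sigma_p'(\xi_i\cdot z)$. By Proposition 3.3(i), again along subsequences, there is $c>0$ such that for large $N$ all these solutions satisfy

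$$\mathcal Q_N(0,u)\le-c|u|^2\qquad(u\perp v).\tag{4.4}$$

Hence the Jacobian of $(v,\lambda)\mapsto(\lambda v-F_0(v),|v|^2)$ is invertible at each of them.

Fix a large $N$. The set of $(p,v,\lambda)$ that solve the equations with $\Delta_p\le\delta$ is compact, and all its points have $\Delta_p<\delta/2$. By the implicit function theorem it is a finite covering of the connected set $\mathcal K\times[0,T]$. By Step 1 it has one sheet.

*Step 4: derivatives.* Let $t=0$ and $P_N=\frac12(|m|^2+s^2)-\phi_N$. Differentiating the equations gives

$$\nabla P_N=\Big(\tfrac1N\textstyle\sum_i\xi_i^I\tanh(\beta\,\xi_i\cdot z),\ \lambda s\Big),\qquad\nabla^2P_N(a,a)=\max_{u\perp v}\mathcal Q_N(a,u).\tag{4.5}$$

The derivative of $v$ in the direction $a$ is $a_0v/s+u$, with $u$ the maximizer. By (4.4), $v(m,s)$ is uniformly Lipschitz. Since $\Delta\to0$, both $P_N$ and $\nabla P_N$ converge uniformly to $P$ and $\nabla P$. Proposition 3.3(ii) and (4.2) give $\nabla^2P_N\preceq\nabla^2P+o(1)$.

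It remains to prove the opposite inequality. We may work in a slightly larger ball. Let $p_N\to p$ in $\mathcal K$, and fix $a$. By the mean value theorem and the convergence of the gradients, there are points $p_N'\to p$ with $\nabla^2P_N(p_N')(a,a)\to Q(a)$.

Let $u'$ be the maximizer at $p'_N$, and $w=(a',a_0v'/|v'|+u')$. Let $d_i$ and $d_i'$ be the weights at $p_N$ and $p_N'$. Apply Proposition 3.3(ii) at $p_N'$ to the weights $d_i'+\theta|d_i-d_i'|$, where $\theta>0$ and $(1+\theta)\beta\Gamma<1$. Since the weights $d_i'$ already attain the bound $Q(a)$, we obtain

$$\frac1N\sum_i|d_i-d_i'|\,(\xi_i\cdot w)^2\to0.$$

As $|v-v'|\to0$, the projection of $u'$ onto $v^\perp$ is a trial vector at $p_N$ whose value tends to $Q(a)$. ◇

### 4.3. Conclusion of the proof

Take a condensed sequence of local minima. These solve (3.1) for all $j$, with $\lambda=1$, and $|z_N|\le3$. Pass to a subsequence with a profile. Condensation gives $\beta s^2<q$, so

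$$\Gamma=s\sqrt{\alpha/q}<\sqrt{\alpha/\beta}\le1/\beta.$$

The Hessian of $\Phi$ is non-negative, so $\inf\Lambda=\lambda_+\le1$ by Lemma 2.1.

Suppose the second condition in (3.5) failed. Then there would be a largest $\rho<\Gamma$ with $\Lambda(\rho)\le1$, and it would satisfy $\Lambda(\rho)=1$ and $\Lambda'(\rho)\ge0$. Lemma 4.1 would give $\rho\ge\sqrt{\alpha/\beta}>\Gamma$, which is absurd. So Corollary 3.2 applies.

By (3.7), only finitely many $m_j$ are non-zero, say $k$ of them. We have $k\ge1$, since $\beta s^2<q\le\beta(|m|^2+s^2)$. By (3.2), (3.6) and (4.1), $(m,s)$ is a critical point of $\phi$ in $\mathcal D_k$, and the local fields have the stated law.

By (4.3), Proposition 4.2 applies on a ball around $(m,s)$. Our minima have $\Delta\to0$, so they lie on the branch constructed there. On this branch the critical points of $\Phi$ are exactly those of $\phi_N$. At such a point $\lambda=1$, and by (4.5), $\nabla^2\phi_N$ is the Schur complement in $\nabla^2\Phi$ of the block $\{u\perp v\}$. That block is uniformly positive by (4.4). So $\nabla^2\phi_N\succeq0$ at our minima, and (i) follows from the $C^2$ convergence.

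In the situation of (ii), the $C^2$ convergence gives exactly one critical point of $\phi_N$ in a small ball around $(m,s)$. It tends to $(m,s)$, and its Hessian is uniformly positive. The corresponding point of the branch is a local minimum of $\Phi$ with all the stated properties. Any other condensed sequence of minima of the same type on $I_N$ has $\Delta\to0$ by the argument above. It therefore lies on the branch, and coincides with this one for large $N$. ◇◇

## 5. The critical load: Proof of Theorem 2

We take $\alpha_0$ and $\beta_0-1$ small in terms of $c$.

At a local minimum $|z|^2\le q_N\|\xi\|^2/N$ and $q_N\ge1-1/\beta$. Since $\beta(1+\sqrt\alpha)^2(1-c^2)<1$, local minima with $\|z\|_\infty\ge c|z|$ are condensed. By Theorem 1 it is enough to study the critical points of $\phi$ in $\mathcal D_k$ with $\|m\|_\infty^2\ge c^2r$, where $r=|m|^2+s^2$. We may assume that all $m_j$ are positive.

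*These critical points are small.* By (1.4), $s=sU+\sqrt{\alpha q}$. Bessel's inequality gives $|m|^2+s^2U^2\le q$. Hence $r\le(1+\sqrt\alpha)^2q$. Also by (1.4),

$$\beta r=\beta\,\mathbb E[X(Y+\Gamma X)]=\mathbb E[X\operatorname{artanh}X]\ge q+q^2/3.$$

So $q\le3\big(\beta(1+\sqrt\alpha)^2-1\big)$. Thus $r$ is small, and so is $\Gamma<\sqrt\alpha$.

*Mixtures are unstable.* Let $k\ge2$ and $m_1\ge m_2>0$. Put

$$F(y)=\mathbb EX_\Gamma\Big(y+\sum_{j>2}m_j\zeta_j+sg\Big).$$

This function is odd. On $[0,\sqrt{2r}]$ its third derivative is close to $\tanh'''(0)=-2$, so it is strictly concave there. By (1.4), both $m_1+m_2$ and $m_1-m_2$ are fixed points of $F$. Hence $m_1=m_2$ and $F'(0)>1$.

Take $a'=e^1-e^2$ and $a_0=0$ in (4.2). By symmetry the minimum is at $\dot\Gamma=0$. Thus $\nabla^2\phi(a,a)=2-2F'(0)<0$. By Theorem 1(i), only $k=1$ can occur.

*The curve of solutions.* Let $k=1$, $\tau=\beta-1$ and $w=s^2/r\in(0,1-c^2]$. The critical point equations are equivalent to

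$$\frac{\mathbb E\zeta X}m=1,\qquad\frac{\Gamma q}r=w\Big(\frac{\mathbb E\zeta X}m-U\Big),\qquad\frac{\Gamma^2q}{rw}=\alpha.\tag{5.1}$$

Treat $\Gamma$ as an independent variable. The quantities $\mathbb E\zeta X/m$, $U$ and $q$ are even in $m$ and in $s$. So the first two, and $q/r$, are smooth functions of $(r,w,\Gamma,\tau)$ up to $r=0$ and $w=0$.

Expand $X_\Gamma(y)=(1+\tau+\Gamma)y-y^3/3+\cdots$. To first order in $(r,\Gamma,\tau)$, the first two equations in (5.1) become

$$\tau+\Gamma=\tfrac13(1+2w)\,r,\qquad\Gamma=\tfrac23w(1-w)\,r.$$

This linear system in $(r,\Gamma)$ is invertible for all $w$. By the implicit function theorem, the first two equations have a unique small solution, smooth in $(w,\tau)$, with

$$r=\frac{3\tau}{1+2w^2}+O(\tau^2),\qquad\frac\Gamma w=\frac{2(1-w)\tau}{1+2w^2}+O(\tau^2).$$

It lies in $\mathcal D_1$, because $\beta s^2/q=w(1+O(\tau))<1$. The third equation becomes $\alpha=A_\beta(w)$, where $A_\beta(0)=0$ and, in $C^2[0,1-c^2]$,

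$$\frac{A_\beta}{\tau^2}=A+O(\tau),\qquad A(w)=\frac{4w(1-w)^2}{(1+2w^2)^2}.$$

We have

$$A'(w)=\frac{4(1-w)(1-3w-6w^2+2w^3)}{(1+2w^2)^3}.$$

The cubic is strictly decreasing on $[0,1]$, and its root is $0.2331\ldots$ So $A_\beta'$ has a single, simple zero $w_\beta<\frac14$. Therefore $\alpha_c(\beta)=A_\beta(w_\beta)$, and (1.5) follows.

*Stability.* We compute the Jacobian determinant of (5.1) with respect to $(r,\Gamma,w)$ along the curve in two ways. Eliminating $(r,\Gamma)$ by the first two equations shows that it is $A_\beta'(w)$ times a continuous non-zero factor. Eliminating $\Gamma$ by the third equation turns the other two into an invertible linear image of $\nabla\phi$. So it is also $\det\nabla^2\phi$ times a continuous non-zero factor.

As $w\downarrow0$ we have $m\to m^*$, $s\to0$ and $\Gamma/s\to0$. Taking $\kappa=0$ in (3.9) gives

$$\limsup Q(a)\le\beta\big(1-(m^*)^2\big)|a|^2<|a|^2\qquad(a\ne0).$$

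Hence $\nabla^2\phi\succ0$ for small $w$, and therefore for all $w<w_\beta$. For $w>w_\beta$ its determinant is negative.

Thus for $\alpha<\alpha_c(\beta)$ there is exactly one critical point with $\nabla^2\phi\succeq0$ in our region, up to the sign of $m$. It is non-degenerate and has $m^2>\frac34r$. For $\alpha>\alpha_c(\beta)$ there is no critical point in the region. Theorem 1 holds for all choices of $I_N$ at once, and so gives the stated counts. ◇◇

## 6. Splitting of the minimum: Proof of Theorem 3

Multiplying rows by signs, we may assume $\xi^1=\mathbf 1$. Put $\alpha_N=M/N$ and $J=\xi\xi^T/N$. Almost surely for large $N$ we have $|\frac1N\xi^T\mathbf 1-e^1|\le2\sqrt\alpha$. Moreover, for every set $S$ of at most $pN$ rows,

$$\|J_{SS}-\alpha_N\|\le\Theta(p):=C\Big(\sqrt{\alpha p\ln(e/p)}+p\ln(e/p)\Big).\tag{6.1}$$

This is the standard bound for matrices with independent sub-Gaussian rows ([V], Theorem 4.6.1), combined with a union bound over $S$.

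### 6.1. Uniqueness

First let $\beta\ge\beta_1$, with $\beta_1$ large in terms of $\epsilon$. Write $z=e^1+v$ with $|v|\le c_0$, a small absolute constant. Let $S=\{i:|\xi_i\cdot v|>\frac12\}$, $p=|S|/N$ and $\omega=\alpha_N+\Theta(p)$. Then

$$p\le36|v|^2,\qquad p\le4\omega|v|^2,$$

and $\omega\le\frac18$ if $c_0$ and $\alpha$ are small. Off $S$ we have $1-\tanh(\beta\,\xi_i\cdot z)\le2e^{-\beta}$. Therefore

$$|\nabla\Phi(z)-v|\le2\sqrt\alpha+6e^{-\beta}+2\sqrt{\omega p}\le2\beta^{-1/2}+6e^{-\beta}+\tfrac12|v|.$$

So $v\cdot\nabla\Phi>0$ for $5\beta^{-1/2}\le|v|\le c_0$.

For $|v|\le5\beta^{-1/2}$ we get successively $p\le C/\beta$, $\omega\le C\beta^{-1}\ln\beta$ and $p\le C\beta^{-2}\ln\beta$. Hence $\beta\omega\le1-\epsilon+C\beta^{-1/2}\ln\beta$, and

$$\nabla^2\Phi\succeq1-\beta\omega-36\beta e^{-\beta}\succeq\epsilon/2.$$

Thus there is exactly one critical point with $|v|\le c_0$, and it is a minimum. Since $|\nabla\Phi(m^*e^1)|\le2\sqrt\alpha$, it lies within $4\sqrt\alpha/\epsilon$ of $m^*e^1$.

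For $\beta_0\le\beta\le\beta_1$ we use the argument of [BG1], Theorem 4.15. If $|z-m^*e^1|\le c$, then at most $9cN$ fields differ from $m^*$ by more than $\sqrt c$. So

$$\nabla^2\Phi\succeq1-\big(\beta(1-(m^*)^2)+C\sqrt c\big)\|J\|-\beta\big(\alpha_N+\Theta(9c)\big).$$

This is uniformly positive for small $c$ and $\alpha$. Taking $\alpha_0$ small in terms of $c$ proves (i).

### 6.2. Exponentially many minima

Let $\ell^*$ be the Legendre transform of $\ell$. The energy of the graded-response network is

$$\mathcal E(x)=\sum_i\ell^*(x_i)-\tfrac12x\cdot Jx,\qquad x\in[-1,1]^N.$$

Both $\mathcal E$ and $N\Phi$ are partial minima of $\sum_i\ell^*(x_i)-x\cdot\xi z+\frac N2|z|^2$. A local minimum $x$ of $\mathcal E$ satisfies $x=\tanh(\beta\xi z)$ with $z=\xi^Tx/N$. Hence $x\mapsto z$ maps the local minima of $\mathcal E$ injectively to local minima of $\Phi$.

Put $h^0=(J-\alpha_N)\mathbf 1$. By [BG1], Lemma A.1, the empirical law of the $h_i^0$ converges almost surely to $\mathcal N(1,\alpha)$. With $V(x)=\ell^*(x)-\alpha_Nx^2/2$ we have, up to an additive constant,

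$$\mathcal E(x)=\mathcal E_0(x)-\tfrac12(\mathbf 1-x)\cdot(J-\alpha_N)(\mathbf 1-x),\qquad\mathcal E_0(x)=\sum_i\big(V(x_i)-h_i^0x_i\big).$$

Since $\alpha\beta\ge1+\epsilon$, the even function $V$ is a double well. We have $V(0)=0$ and $\min V=V(\pm x_*)\le-b\alpha$, for some $b=b(\epsilon)\in(0,1)$.

*A region on which $\mathcal E$ is almost separable.* Let $\delta=24e^{-1/(2\alpha)}$ and $\mathcal X=\{x:\|\mathbf 1-x\|_1\le\delta N\}$. For $x\in\mathcal X$, the vector $\mathbf 1-x$ is a convex combination of vectors $2\cdot\mathbf 1_{S'}$ with $|S'|\le\lceil\delta N/2\rceil$. By (6.1),

$$|\mathcal E-\mathcal E_0|\le C\delta^{3/2}N\quad\text{on }\mathcal X.\tag{6.2}$$

Let $x(h)$ be a minimizer of $V(x)-hx$. For $h>0$ we have $x(h)\ge\tanh\beta h$. So $1-x(h)\le\min(2,2e^{-h/\alpha})$ for all $h$. By the Gaussian limit of the fields, for large $N$,

$$\frac1N\sum_i\min\big(2,\,2e^{-(h_i^0-\alpha)/\alpha}\big)\le6e^{-1/(2\alpha)}=\frac\delta4.\tag{6.3}$$

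The vector $(x(h_i^0-\alpha))_i$ minimizes $\mathcal E_0(x)-\alpha\|\mathbf 1-x\|_1$. Therefore, for all $x$,

$$\mathcal E_0(x)\ge\min\mathcal E_0+\alpha\big(\|\mathbf 1-x\|_1-\delta N/4\big).\tag{6.4}$$

*Prescribing signs on the bistable neurons.* Let $\kappa=b\alpha/100$ and $S=\{i:|h_i^0|\le\kappa\}$. Then $|S|/N$ converges to a number of order $\sqrt\alpha\,e^{-1/(2\alpha)}$, with constants depending on $\epsilon$. For small $\alpha$ we thus have $|S|\le\delta N/8$, and the error in (6.2) is at most $\kappa|S|/2$.

For $\zeta\in\{\pm1\}^S$ let $x^\zeta$ have coordinates $\zeta_ix_*$ on $S$ and $x(h_i^0)$ elsewhere. By (6.3), $x^\zeta\in\mathcal X$. Also $\mathcal E_0(x^\zeta)\le\min\mathcal E_0+2\kappa|S|$.

Let $n_\zeta(x)$ be the number of $i\in S$ with $\zeta_ix_i<0$. This function is lower semicontinuous, so $\mathcal E+\frac12b\alpha\,n_\zeta$ has a minimizer $\hat x$ on $\mathcal X$. Comparison with $x^\zeta$ gives

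$$\mathcal E_0(\hat x)+\tfrac12b\alpha\,n_\zeta(\hat x)\le\min\mathcal E_0+3\kappa|S|.$$

Hence $n_\zeta(\hat x)\le0.06|S|$. By (6.4) also $\|\mathbf 1-\hat x\|_1\le\frac34\delta N$, so any single coordinate of $\hat x$ can be changed without leaving $\mathcal X$.

As a function of one coordinate, $\mathcal E$ is $V$ plus an affine function. If some $\hat x_i$ with $i\in S$ vanished, moving it to one of $\pm x_*$ would lower $\mathcal E$ by at least $b\alpha$. The penalty would rise by at most $b\alpha/2$, contradicting minimality. So $n_\zeta$ is constant near $\hat x$, and $\hat x$ is a local minimum of $\mathcal E$.

A given $\hat x$ arises from at most $\sum_{n\le0.06|S|}\binom{|S|}n\le2^{|S|/2}$ vectors $\zeta$. We have therefore found at least $2^{|S|/2}$ local minima. Their images satisfy $|z-e^1|\le2\sqrt\alpha+3\sqrt{2\delta}$, so they lie in the required ball when $\alpha$ is small. This proves (ii). ◇◇
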